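# Bounding the diameter of a random junction tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposable graph can have many junction trees, and an algorithm of Thomas and Green selects one of them uniformly at random. We ask how large the expected diameter of the selected tree can be when the graph has at most $c$ cliques and some junction tree of radius at most $r$. The worst case changes character when $r$ is of order $\log c$. It is $c^{1/2+o(1)}$ when $1\le r=o(\log c)$, its exponent is bounded away from both $1/2$ and $1$ when $r$ is proportional to $\log c$, and it is $c^{1-o(1)}$ when $r/\log c\to\infty$. In the last case, provided that $r=c^{o(1)}$, we obtain the sharper value $c\,2^{-(1+o(1))\log c/\log(r/\log c)}$.

## 1 Introduction

Computations on a decomposable graphical model are usually organized on a junction tree of its conditional independence graph. All the junction trees of a graph have the same cliques and separators, but their shapes can be very different. The diameter is of particular interest, since it is the number of rounds of parallel message passing needed for every clique to hear from every other.

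Thomas & Green (2009) counted the junction trees of a decomposable graph and showed how to choose one uniformly at random. Their randomization is a step in the sampler of Green & Thomas (2013), whose state in equilibrium is a uniform junction tree of the current graph. This raises the question of what such a tree looks like. If a graph has a shallow junction tree, how much deeper can a random one be?

Earlier work on the junction trees of a given graph has dealt with their structure and with the best of them. Blair & Peyton (1994) find one of minimum diameter, and Lin, McKee & West (1998) study the minimum number of leaves. Hara & Takemura (2006) consider when the junction tree is unique and when it is arbitrary, and Hofer-Temmel & Lehner (2018) describe junction trees by independent local choices, for infinite graphs as well. We know of no previous general bounds on distances in a random junction tree.

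One case is classical. For a graph with $c$ vertices and no edges, every tree on the cliques is a junction tree. The shallowest has radius 1, while a random one has diameter of order $\sqrt c$ (Rényi & Szekeres 1967). The same order holds for uniform spanning trees of many well connected graphs (Michaeli, Nachmias & Shalev 2021), and one might expect it to be roughly the worst possible whenever a shallow junction tree exists. We show that this is so when the smallest radius is $o(\log c)$, and fails when it is proportional to $\log c$. Once the radius is allowed to grow faster than $\log c$, there are graphs for which almost every junction tree has diameter $c^{1-o(1)}$.

We begin by reviewing the distribution of a random junction tree. We then cut the tree into pieces around a root clique and study how a path crosses them. This gives two upper bounds, one for small radius and one for large. Finally, we construct graphs whose random junction trees are deep, and compare the bounds.

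## 2 Definitions and preliminary results

We use the terminology of Lauritzen (1996). A *clique* is a maximal complete set of vertices. Graphs have vertices and edges, while trees of cliques have nodes and links. Logarithms are natural unless a base is shown.

**Definition 1** *A junction tree of a decomposable graph $G$ is a tree whose nodes are the cliques of $G$, such that every node on the path between cliques $A$ and $B$ contains $A\cap B$. The separator of a link is the intersection of its ends. The junction radius of $G$ is the least $r$ for which some junction tree has a node within $r$ links of every other.*

Throughout, $J$ is a uniformly random junction tree of $G$, and $N(a,b)$ is the number of nodes on the path of $J$ from $a$ to $b$. For $c\ge2$ and $r\ge1$, let $\Delta(c,r)$ be the largest expected diameter of $J$ over all decomposable graphs with at most $c$ cliques and junction radius at most $r$.

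Let $T_S$ be the set of cliques containing a separator $S$. It is connected in every junction tree. Deleting the links with separator $S$ divides it into components, which we call the *classes* of $T_S$. The result of Thomas & Green (2009) can be stated as follows.

**Theorem 2** *The classes do not depend on the junction tree. The junction trees of $G$ are obtained, once each, by choosing for every distinct separator $S$ a set of links that joins the classes of $T_S$ into a tree. These links have separator $S$. In $J$ the choices for different separators are therefore independent and uniform.*

They count the choices with a formula of Moon (1970): $k$ classes of sizes $f_1,\dots,f_k$ and total size $t$ can be joined into a tree in $t^{k-2}\prod f_i$ ways.

The formula also gives the distribution of a path. Suppose the path from class $i$ to class $j$ is to pass through classes $l_1,\dots,l_p$ in order. Its links can be chosen in $f_if_j\prod_u f_{l_u}^2$ ways, and each choice merges these $p+2$ classes into one. Counting completions by Moon's formula, the probability of this path is
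$$\frac{f_{l_1}}t\cdots\frac{f_{l_p}}t\cdot\frac{f_i+f_j+f_{l_1}+\dots+f_{l_p}}t .$$
Thus we have a form of the connection between random trees and the birthday problem developed by Camarri & Pitman (2000).

**Lemma 3** *The classes strictly between two given classes of $T_S$ are distributed as follows. Draw nodes of $T_S$ independently and uniformly, recording their classes, and stop without recording at the first draw from a given class or a class already recorded. Given the classes, the ends of the links on the path are independent and uniform within their classes.*

**Definition 4** *A nonempty set of cliques is closed if it is connected in every junction tree.*

Single cliques and the sets $T_S$ are closed. If two closed sets meet, their union and intersection are closed.

A closed set $X$ is the set of cliques of a decomposable graph $G_X$, and the induced tree $J[X]$ is a junction tree of $G_X$. A tree on the cliques is a junction tree exactly when it maximizes the total size of its separators (Jensen 1988). So replacing $J[X]$ by any other junction tree of $G_X$ gives another junction tree of $G$, which proves the following.

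**Lemma 5** *If $X$ is closed, then $J[X]$ is a uniform junction tree of $G_X$ and is independent of the other links of $J$. In particular, the trees induced on disjoint closed sets are independent.*

We fix a rooted junction tree $J_0$ that attains the junction radius. Every closed set $X$ is a subtree of $J_0$. Its *root* $o_X$ is its node nearest the root of $J_0$, and its *height* is the greatest number of links of $J_0$ between $o_X$ and a node of $X$.

## 3 Removing the links whose separators lie in the root clique

Let $X$ be closed, with root $o$. By Lemma 5 we may work in $G_X$ throughout this section. Call a link *outer* if its separator is a subset of $o$. Deleting the outer links isolates $o$, and we call the other components the *pieces* of $X$.

If $A\cap B\not\subseteq o$, then no link between $A$ and $B$ is outer, in any junction tree. It follows that the pieces do not depend on the tree. They are therefore closed, and each has smaller height than $X$.

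Each piece $Y$ has one *exit link*, leading towards $o$, and each outer link is the exit link of one piece. By the junction property, the separator of the exit link of $Y$ is
$$S_Y=o\cap\bigcup_{A\in Y}A .$$
Every outer link touching $Y$ has its separator inside $S_Y$. Put $F_Y=Y\cap T_{S_Y}$. In $J_0$ the exit link starts at $o_Y$, so $o_Y\in F_Y$.

For a separator $S\subseteq o$, the classes of $T_S$ are now seen to be the sets $F_Y$ with $S_Y=S$, together with the class containing $o$, which is
$$O_S=\{o\}\cup\bigcup_{Y:\,S_Y\supsetneq S}(Y\cap T_S).\tag{1}$$

For example, take the cliques $o=\{1,2,3\}$, $A=\{1,2,4\}$, $B=\{1,4,5\}$, $C=\{1,6\}$ and $D=\{1,7\}$. The pieces are $\{A,B\}$, $\{C\}$ and $\{D\}$. For the first of them $S_Y=\{1,2\}$ and $F_Y=\{A\}$. The classes of $T_{\{1\}}$ are $\{o,A,B\}$, $\{C\}$ and $\{D\}$.

Let $\Gamma$ be the tree obtained from $J[X]$ by contracting every piece. Moving the end in $Y$ of an outer link with separator $S$ to another node of $Y\cap T_S$ keeps it in the same class and does not change $\Gamma$. So Theorem 2 and Lemma 5 give the following.

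**Lemma 6** *Given $\Gamma$, the ends of the outer links and the trees inside the pieces are all independent. The end in $Y$ of an outer link with separator $S$ is uniform on the closed set $Y\cap T_S$, which contains $F_Y$ and hence $o_Y$.*

Now fix $a\in X$ and follow the path from $a$ to $o$. Define the *range* $Z_Y(a)$ to be $Y$ if $a\in Y$, to be $Y\cap T_S$ if the path enters $Y$ by a link with separator $S$, and to be empty if the path misses $Y$. The ranges depend only on $\Gamma$ and the piece containing $a$. A nonempty range is closed and contains $F_Y$, so it contains the whole segment of the path in $Y$.

Let $\mathcal I$ be a fixed family of pieces with at most $y$ nodes in total, where $y\ge1$, and put
$$W=\sum_{Y\in\mathcal I}\sqrt{|Z_Y(a)|}.$$
We will show that $\mathbb EW\le36\sqrt y$.

The sets $S_Y$ can only grow along the path. Divide the path into *stages*, where stage $j$ consists of the consecutive pieces with a common value $S_j$, and let $t_j=|O_{S_j}|$ and $t_0=\infty$. By Theorem 2, the links with separator $S_j$ are still uniform given the earlier stages. Lemma 3 therefore describes the pieces of stage $j$ after its first, and the stage ends with a link to a uniform node of $O_{S_j}$.

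*The sizes $t_j$ decrease quickly.* List the nodes of $O_{S_j}$ with $o$ first, and then piece by piece in order of decreasing $|S_Y|$. If stage $j$ ends at the $k$th node, then either the path is finished or, by (1), $t_{j+1}\le k-1$. So the $t_j$ decrease, and with conditional probability at least $1/2$ the path finishes or $t_{j+1}\le t_j/2$. The expected number of $t_j$ in any interval $(u,2u]$ is thus at most 2. Put $\phi(t)=\min(y,t)^{3/2}/t$. Summing over the intervals $(2^ky,2^{k+1}y]$ for integers $k$ gives
$$\mathbb E\sum_{j\ge1}\phi(t_j)\le2\sqrt y\,\Big(\sum_{k\ge0}2^{-k}+\sum_{k\ge0}2^{-k/2}\Big)<11\sqrt y.\tag{2}$$

*The first piece of a stage.* The first piece of stage 1 contributes at most $\sqrt y$ to $W$. Stage $j+1$ begins in $Y$ with probability $|Y\cap O_{S_j}|/t_j$, and its range is then $Y\cap O_{S_j}$. The conditional expected contribution is at most $\phi(t_j)$.

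*The later pieces of a stage.* Let $f_1,f_2,\dots$ be the sizes of the classes $F_Y$ with $Y\in\mathcal I$ and $S_Y=S_j$, omitting the first piece of stage $j$. We may assume there is at least one. Put $z=\sum f_l$ and $\sigma^2=\sum f_l^2$. For $j>1$ these classes lie in $O_{S_{j-1}}$, so in all cases $z\le\min(y,t_{j-1})$.

Make the draws of Lemma 3 in continuous time, with each node drawn at rate 1, and let $\tau$ be the time at which they stop. A draw from $O_{S_j}$ stops them, so $\mathbb E\tau\le1/t_j$. A second draw from any class also stops them, so
$$\mathbb P(\tau>u)\le\prod_l(1+f_lu)e^{-f_lu}\le(1+\sigma u)e^{-\sigma u}.$$
The last inequality holds because $(x-\log(1+x))/x^2$ is decreasing. Integrating gives $\mathbb E\tau\le2/\sigma$.

Class $l$ is drawn $f_l\,\mathbb E\tau$ times on average, and this bounds the probability that it is visited. Also $\sum f_l^{3/2}\le\sigma\sqrt z$ by the Cauchy–Schwarz inequality. The conditional expected contribution of the later pieces is therefore at most
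$$\mathbb E\tau\sum_l f_l^{3/2}\le\min\big(2\sqrt z,\ z^{3/2}/t_j\big).$$
This is at most $\phi(t_j)$ if $t_j>y$, and at most $2\phi(t_{j-1})$ if $t_{j-1}\le y$. At most one stage satisfies neither condition, and for it the bound is at most $2\sqrt y$.

Adding the contributions and using (2) gives $\mathbb EW\le3\sqrt y+3\cdot11\sqrt y=36\sqrt y$.

The same bound holds for the expected sum of the terms from any piece of the path onwards, given the path up to that piece, since classes already visited only stop the draws sooner. We can now use the moment argument of Khas'minskii (1959). If $w_1,w_2,\dots$ are the successive terms of $W$, then $W^p\le p!\sum_{k_1\le\dots\le k_p}w_{k_1}\cdots w_{k_p}$. Summing out the indices from the last to the first gives $\mathbb EW^p\le p!\,(36\sqrt y)^p$. We have proved the following.

**Lemma 7** *For any $a\in X$ and any fixed family of pieces with at most $y$ nodes in total,*
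$$\mathbb EW\le36\sqrt y\qquad\text{and}\qquad\mathbb E\exp\big(W/(72\sqrt y)\big)\le2 .$$

## 4 Graphs with small junction radius

We show by induction on $h$ that if $X$ is closed, with $s$ nodes and height at most $h$, then for every $a\in X$
$$\mathbb E\exp\left(\frac{N(a,o_X)}{144^h\sqrt s}\right)\le e.\tag{3}$$

This is clear when $s=1$. Otherwise, condition on the outer links of $X$. The segment of the path in a visited piece $Y$ joins two fixed nodes of $Z_Y=Z_Y(a)$, which is closed and has height at most $h-1$. Its number of nodes $N_Y$ is at most the total for the two paths from its ends to the root of $Z_Y$. Writing $u_Y=144^{h-1}\sqrt{|Z_Y|}$, the induction hypothesis and the Cauchy–Schwarz inequality give $\mathbb E\exp(N_Y/(2u_Y))\le e$.

Put $\lambda=1/(144^h\sqrt s)$. Since $2\lambda u_Y\le1$, Jensen's inequality gives
$$\mathbb E e^{\lambda N_Y}\le e^{2\lambda u_Y}=\exp\big(\sqrt{|Z_Y|}/(72\sqrt s)\big).$$
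The $N_Y$ are conditionally independent, and $N(a,o_X)=1+\sum N_Y$. Lemma 7, applied to all the pieces with $y=s$, bounds the left side of (3) by $2e^\lambda\le e$. This completes the induction.

Now take $X$ to be the set of all $c$ cliques. We have $N(a,b)\le N(a,o_X)+N(b,o_X)$. Also, summing (3) over $a$ and using Jensen's inequality gives $\mathbb E\max_aN(a,o_X)\le144^h\sqrt c\,\log(ec)$. Hence we obtain our first bound.

**Theorem 8** *Let $G$ have $c$ cliques and junction radius at most $r$. For any two cliques, $\mathbb EN(a,b)\le2\cdot144^r\sqrt c$. The expected diameter of $J$ is at most $2\cdot144^r\sqrt c\,(1+\log c)$.*

## 5 The path between two random cliques

Theorem 8 says nothing once $r$ exceeds a small multiple of $\log c$. To go further we use the fact that the ends of the segments are themselves uniform.

**Definition 9** *A passage in a closed set $X$ is a pair $(L,R)$ of closed subsets of $X$, both containing $o_X$. Its size and height are those of $L\cup R$. Its length $\ell(L,R)$ is $\mathbb EN(a,b)$, where $a$ and $b$ are uniform on $L$ and $R$, independently of each other and of $J$.*

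Given a passage in $X$, reveal $\Gamma$ and the nodes of $\Gamma$ containing $a$ and $b$. By Lemma 6, the segment of the path from $a$ to $b$ in a piece $Y$ has ends that are independent of each other and of $J[Y]$. Each is uniform on a set of the form $Y\cap L$, $Y\cap R$ or $Y\cap T_S$. These sets are closed and contain $o_Y$; for the first two this is because $L$ and $R$ are subtrees of $J_0$ containing $o_X$.

Thus each segment is the path of a passage in its piece. If the path visits $o_X$, we count that node as a passage of size 1. We call this operation *splitting* the passage.

Let $x_Y$ be the size of the new passage in $Y$, or 0 if the path misses $Y$. The new passage lies in $Z_Y(a)\cup Z_Y(b)$, so for $\mathcal I$ and $y$ as in Lemma 7,
$$\mathbb E\sum_{Y\in\mathcal I}\sqrt{x_Y}\le72\sqrt y.\tag{4}$$

We need one further estimate. Let $X=L\cup R$ have $s$ nodes and be partitioned into closed *cells* of size at most $\delta$. Fix $J$ and contract the cells. Choose $v$ uniformly from $X$, independently of $a$ and $b$. Let $E_v$ be the event that $a$, $b$ and $v$ lie in three different cells, with that of $v$ between the other two, and define $E_a$ and $E_b$ similarly. These events are disjoint.

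Given that $v\in L$, the nodes $a$ and $v$ are exchangeable, so $\mathbb P(E_v,\,v\in L)\le\mathbb P(E_a)$. Likewise $\mathbb P(E_v,\,v\in R)\le\mathbb P(E_b)$. Hence
$$\mathbb P(E_v)\le\mathbb P(E_a)+\mathbb P(E_b)\le1-\mathbb P(E_v).$$
If the path from $a$ to $b$ meets the cell of $v$, then either $E_v$ occurs or $v$ shares a cell with $a$ or $b$. This gives the following.

**Lemma 10** *The expected total size of the cells met by the path is at most $s/2+2\delta$.*

To combine the two estimates, fix $q\ge2$ and $0<\varepsilon<1/4$, and put
$$\theta=\tfrac12+2\varepsilon,\qquad\gamma=\frac{\log(1/\theta)}{\log(22000\,q/\varepsilon)}.\tag{5}$$
Then $0<\gamma<0.06$. We show by induction on $s$ that every passage of size $s$ and height at most $h$ has length at most $2e^{h/q}s^{1-\gamma}$.

If $s<1/\varepsilon$, then $s^\gamma\le1/\theta\le2$, and the claim holds because the length is at most $s$.

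Suppose that $s\ge1/\varepsilon$. Regard $X=L\cup R$ as the piece of generation 0, its pieces as generation 1, their pieces as generation 2, and so on. Call a piece *large* if it has more than $\varepsilon s$ nodes. There are at most $1/\varepsilon$ large pieces in each generation.

The *cells* of a large piece $Y$ are $\{o_Y\}$ and those of its own pieces that are not large. Let $y_Y$ be their total size. The cells of all the large pieces form a fixed partition of $X$ into closed sets of size at most $\varepsilon s$, so $\sum_Yy_Y=s$. Write $g(Y)$ for the generation of $Y$, and put $g(C)=g(Y)$ for each cell $C$ of $Y$. Then $C$ has height at most $h-g(C)$.

Split the passage, and keep splitting every passage that arises in a large piece. This leaves a passage in each cell $C$ met by the path. Let $x_C$ be its size, with $x_C=0$ for the other cells. By Lemma 10,
$$\mathbb E\sum_Ce^{-g(C)/q}x_C\le\theta s.\tag{6}$$
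By (4), the cells of a large piece $Y$, including its root, satisfy $\mathbb E\sum\sqrt{x_C}\le73\sqrt{y_Y}$. Since $\sum_{g\ge0}e^{-2g/q}\le1+q/2\le q$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_Ce^{-g(C)/q}\sqrt{x_C}\le73\sum_Ye^{-g(Y)/q}\sqrt{y_Y}\le73\sqrt{qs/\varepsilon}.\tag{7}$$

Now $x^{1-\gamma}=x^{1-2\gamma}(\sqrt x)^{2\gamma}$. Hölder's inequality applied to (6) and (7), together with $\theta^{-2}\le4$ and $4\cdot73^2<22000$, gives
$$\mathbb E\sum_Ce^{-g(C)/q}x_C^{1-\gamma}\le(\theta s)^{1-2\gamma}(73^2qs/\varepsilon)^\gamma\le\theta\,(22000\,q/\varepsilon)^\gamma s^{1-\gamma}=s^{1-\gamma}.$$
Every $x_C$ is less than $s$. By the induction hypothesis, $\ell(L,R)$ is at most $2e^{h/q}$ times the left side. Thus we have the following result.

**Theorem 11** *Let $q\ge2$ and $0<\varepsilon<1/4$, and define $\gamma$ by (5). A passage of size $s$ and height at most $h$ has length at most $2e^{h/q}s^{1-\gamma}$.*

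## 6 From a single path to the diameter

Let $G$ have $c$ cliques and junction radius at most $r$, where $r\ge1$. Let $o$ be the root of $J_0$, and put $H=\max_aN(a,o)$. Mark $o$ and $w\ge1$ further nodes, chosen independently and uniformly. Let $U$ be the smallest subtree of $J$ containing the marked nodes.

The last $k$ nodes of a given longest path from $o$ are all unmarked with probability at most $(1-k/c)^w$. Summing over $k$ gives
$$\mathbb EH\le\mathbb E|U|+c/w.\tag{8}$$

To bound $\mathbb E|U|$, fix the marked nodes and form the generations of pieces, starting from the set of all cliques. The last generation is at most $r$. The *terminals* of a piece met by $U$ are its marked nodes and the ends in it of the links of $U$ that leave it. Call such a piece *plain* if it has no marked node and exactly two links of $U$ leave it, and *special* otherwise.

The special pieces of any one generation have at most $6w$ terminals in total. To see this, contract them in $U$ and suppress the unmarked nodes of degree 2. The special pieces all survive. Every leaf is marked, so the resulting tree has at most $2w$ nodes and fewer than $4w$ link ends. The marked nodes add at most $w+1$ terminals.

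Starting from generation 0, reveal in each special piece its tree $\Gamma$ and the nodes of $\Gamma$ containing its terminals. This determines which of its pieces are plain and which are special. Continue in the special ones, and stop in the plain ones.

As in section 5, the terminals that are link ends remain independent of each other and of the unrevealed trees, and each is uniform on a closed set containing the root of its current piece. So the part of $U$ in a plain piece is the path of a passage. The rest of $U$ consists of roots of special pieces, which we count as passages of size 1. All these passages are disjoint, so their sizes satisfy $\sum x_i\le c$.

A passage in a plain piece lies in the union of the ranges of the terminals of the special piece that produced it. We apply Lemma 7 with $y=c$ to each such terminal in generations $0,\dots,r-1$, and add at most $6w(r+1)$ roots. This gives
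$$\mathbb E\sum\sqrt{x_i}\le6wr\cdot36\sqrt c+6w(r+1)\le228\,wr\sqrt c .$$
By Theorem 11 and Hölder's inequality,
$$\mathbb E|U|\le2e^{r/q}\,\mathbb E\sum x_i^{1-\gamma}\le2e^{r/q}c^{1-\gamma}(228\,wr)^{2\gamma}.$$

Take $w=\lceil c^\gamma\rceil\le2c^\gamma$ in (8). Since $456^{2\gamma}<3$ and the diameter is at most $2H$, we obtain our second bound.

**Theorem 12** *Let $G$ have $c$ cliques and junction radius at most $r$, where $r\ge1$. With $q$, $\varepsilon$ and $\gamma$ as in Theorem 11, the expected diameter of $J$ is at most*
$$14\,e^{r/q}\,r^{2\gamma}\,c^{1-\gamma+2\gamma^2}.$$

## 7 Graphs whose random junction trees are deep

In this section graphs are connected and have a distinguished root clique $o$. We say that a graph has *depth at most $r$* if, in some junction tree, every node is within $r$ links of $o$. Let $M(G)=\mathbb EN(o,a)$, where $a$ is a uniform clique. The expected diameter is at least $M(G)-1$.

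Take disjoint graphs $G_1$ and $G_2$ with $c_1$ and $c_2$ cliques. Form $G_1*G_2$ by adding one new vertex $z$ to every clique of $G_1$ and to the root clique of $G_2$. Its root is the enlarged root of $G_1$.

The separators of $G_1$ gain the vertex $z$, those of $G_2$ are unchanged, and there is one new separator $\{z\}$. As the old separators are nonempty, $T_{\{z\}}$ has two classes: all the cliques of $G_1$, and the root of $G_2$. By Theorem 2, a uniform junction tree of $G_1*G_2$ consists of independent uniform junction trees of the two parts, with the root of the second linked to a uniform node of the first. Therefore
$$M(G_1*G_2)=M(G_1)+\frac{c_2}{c_1+c_2}\,M(G_2).\tag{9}$$

Attachment at a uniform point is familiar from random recursive trees and their generalizations (Sénizergues 2019). The point here is that the two roots may instead be linked to each other. So if $G_1$ has depth at most $r$ and $G_2$ has depth at most $r-1$, then $G_1*G_2$ has depth at most $r$.

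For integers $i,r\ge0$ and $1\le c\le\binom{i+r}i$, we define a graph $G(c,i,r)$ with $c$ cliques and depth at most $r$. If $c=1$, it is a single vertex. Otherwise $i,r\ge1$, and Pascal's identity lets us write $c=c_1+c_2$ with
$$1\le c_1\le\binom{i-1+r}{i-1},\qquad1\le c_2\le\binom{i+r-1}{i}.$$
We put $G(c,i,r)=G(c_1,i-1,r)*G(c_2,i,r-1)$.

By induction, this graph has $2c-1$ vertices, its root clique has at most $i+1$ of them, and every clique has at most $i+2$. Also $M\ge2^{-i}c$. Indeed this holds when $c=1$, and with $p=c_1/c$ equation (9) gives
$$M\ge2^{-i}c\,\big(2p+(1-p)^2\big)=2^{-i}c\,(1+p^2).$$

**Theorem 13** *If $1\le c\le\binom{i+r}i$, there is a decomposable graph with $c$ cliques, $2c-1$ vertices, cliques of size at most $i+2$ and junction radius at most $r$, for which $M(G)\ge2^{-i}c$.*

Table 1 gives some examples. For comparison, a uniform labeled tree on 10,000 nodes has $M$ of about 125.

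*Table 1: Graphs given by Theorem 13.*

| $i$ | Cliques | Clique size at most | Junction radius at most | $M(G)$ at least |
|---|---|---|---|---|
| 2 | 10,011 | 4 | 140 | 2,502 |
| 3 | 10,660 | 5 | 38 | 1,332 |
| 4 | 10,626 | 6 | 20 | 664 |
| 5 | 11,628 | 7 | 14 | 363 |

For smaller radii we start from a star with $s$ edges. Every tree on its $s$ cliques is a junction tree, so it has depth at most 1, and $M$ is at least a constant multiple of $\sqrt s$ (Meir & Moon 1970). Combining a graph with a copy of itself doubles the number of cliques and adds at most 1 to the depth. By (9) it multiplies $M$ by $3/2$, and $(3/2)/\sqrt2>1.06$. Doing this $r-1$ times, with $s=\lfloor c/2^{r-1}\rfloor$, gives the following.

**Theorem 14** *There is an absolute constant $\beta>0$ such that $\Delta(c,r)\ge\beta\,(1.06)^r\sqrt c$ whenever $1\le r\le\log_2c$.*

## 8 The largest expected diameter

It remains to compare the bounds. Put $\kappa=r/\log c$, and note that $\Delta$ is nondecreasing in both arguments. Theorems 8 and 14 cover $r\le\log_2c$.

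Suppose that $\kappa$ tends to a positive constant. Theorem 14, applied with radius $\min(r,\lfloor\log_2c\rfloor)$, gives an exponent greater than $1/2$. In Theorem 12 take $\varepsilon=1/8$ and a constant $q$ so large that eventually $\kappa/q\le\gamma/2$. This is possible because $\gamma$ has order $1/\log q$. The bound is then at most $c^{1-\gamma/4}$ for large $c$.

Suppose next that $\kappa\to\infty$, and put $\Lambda=\log c/\log\kappa$. With $i=\lceil\Lambda\rceil$ we eventually have $i\le\log c$, and hence
$$\binom{i+r}i\ge(r/i)^i\ge\kappa^i\ge c.\tag{10}$$
So Theorem 13 gives $\Delta(c,r)\ge c\,2^{-\Lambda-1}-1$. If $r\ge c^\eta$ for a fixed $\eta>0$, then $\Lambda$ is bounded and this is of order $c$.

If instead $r=c^{o(1)}$, then $\Lambda\to\infty$. In Theorem 12 take $q=\kappa\log^2\kappa$ and $\varepsilon=1/\log\kappa$. Then $\gamma\log c=(1+o(1))\Lambda\log2$, while $r/q$, $\gamma\log r$ and $\gamma^2\log c$ are all $o(\Lambda)$. The upper and lower bounds agree, and we have our main result.

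**Theorem 15** *Let $c\to\infty$, and let $r=r(c)\ge1$.*

1. *If $r\le\log_2c$, then*
$$\beta\,(1.06)^r\sqrt c\le\Delta(c,r)\le2\cdot144^r\sqrt c\,(1+\log c).$$
*In particular, $\Delta(c,r)=c^{1/2+o(1)}$ when $r=o(\log c)$.*

2. *If $r/\log c$ tends to a positive constant, then there is $\eta>0$, depending on that constant, such that $c^{1/2+\eta}\le\Delta(c,r)\le c^{1-\eta}$ for large $c$.*

3. *If $r/\log c\to\infty$, then $\Delta(c,r)=c^{1-o(1)}$. If also $r=c^{o(1)}$, then*
$$\Delta(c,r)=c\;2^{-(1+o(1))\,\log c/\log(r/\log c)}.$$

4. *If $r\ge c^\eta$ for a fixed $\eta>0$, then $\Delta(c,r)$ is of order $c$.*

A nearly linear diameter can also be made typical. Let $r/\log c\to\infty$. As in (10), choose $i=o(\log c)$ with $\binom{i+r-1}i\ge c$. Put $k=\lceil2^{i+1}\log c\rceil$ and $s=\lfloor c/(k+1)\rfloor$. Take $k$ copies of $G(s,i,r-1)$, add a new vertex to the root clique of each, and make the $k$ new vertices a clique.

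The result has at most $c$ cliques and junction radius at most $r$, and the random trees on the copies are independent. In each copy $N(o,a)$ is at most $s$ and has mean at least $2^{-i}s$, so it is at least $2^{-i-1}s$ with probability at least $2^{-i-1}$. The probability that no copy contains such a path is at most $1/c$.

**Corollary 16** *If $r/\log c\to\infty$, there are decomposable graphs with at most $c$ cliques and junction radius at most $r$ for which all but a fraction at most $1/c$ of the junction trees have diameter $c^{1-o(1)}$.*

Randomizing a junction tree leaves the statistical model unchanged, but it can therefore raise the number of rounds of parallel message passing from nearly logarithmic to nearly linear. Where that cost matters, a sampled tree can be replaced by one of minimum diameter, using the method of Blair & Peyton (1994), before messages are passed.

These are worst case results, and they do not say how often such graphs occur under a particular posterior distribution. We have also not determined the exact exponent in part 2 of Theorem 15, or whether the factor $\log c$ in part 1 is needed. Theorem 8 shows that this factor is not needed for the distance between two given cliques.

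## References

Blair, J. R. S. & Peyton, B. W. (1994), On finding minimum-diameter clique trees, *Nordic Journal of Computing* **1**, 173–201.

Camarri, M. & Pitman, J. (2000), Limit distributions and random trees derived from the birthday problem with unequal probabilities, *Electronic Journal of Probability* **5**, paper 2.

Green, P. J. & Thomas, A. (2013), Sampling decomposable graphs using a Markov chain on junction trees, *Biometrika* **100**, 91–110.

Hara, H. & Takemura, A. (2006), Boundary cliques, clique trees and perfect sequences of maximal cliques of a chordal graph, arXiv:cs/0607055.

Hofer-Temmel, C. & Lehner, F. (2018), Clique trees of infinite locally finite chordal graphs, *Electronic Journal of Combinatorics* **25**; arXiv:1311.7001.

Jensen, F. V. (1988), Junction trees and decomposable hypergraphs, Technical report, Judex Datasystemer, Aalborg.

Khas'minskii, R. Z. (1959), On positive solutions of the equation $\mathfrak Au+Vu=0$, *Theory of Probability and its Applications* **4**, 309–318.

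Lauritzen, S. L. (1996), *Graphical Models*, Clarendon Press, Oxford.

Lin, I.-J., McKee, T. A. & West, D. B. (1998), The leafage of a chordal graph, *Discussiones Mathematicae Graph Theory* **18**, 23–48.

Meir, A. & Moon, J. W. (1970), The distance between points in random trees, *Journal of Combinatorial Theory* **8**, 99–103.

Michaeli, P., Nachmias, A. & Shalev, M. (2021), The diameter of uniform spanning trees in high dimensions, *Probability Theory and Related Fields* **179**, 261–294.

Moon, J. W. (1970), *Counting Labelled Trees*, Canadian Mathematical Congress, Montreal.

Rényi, A. & Szekeres, G. (1967), On the height of trees, *Journal of the Australian Mathematical Society* **7**, 497–507.

Sénizergues, D. (2019), Random gluing of metric spaces, *Annals of Probability* **47**, 3812–3865.

Thomas, A. & Green, P. J. (2009), Enumerating the junction trees of a decomposable graph, *Journal of Computational and Graphical Statistics* **18**, 930–940.
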